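# Iterated expectiles: a limit theorem with persistent skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectiles of a distribution are the quantiles of a second distribution, and several orders and measures of skewness and dispersion arise by passing from the first to the second. We ask what happens when this passage is repeated. If the initial distribution has a finite moment of some order greater than $a=4.5911\ldots$, the iterates contract to a point at the exact rate $\rho^n n^{-3/(2a)}$, where $\rho=0.7569\ldots$, and after rescaling they converge. No symmetry is assumed. The limits form a one-parameter family of heavy-tailed laws whose expectiles equal $\rho$ times their quantiles. The parameter records the skewness that survives the iteration, and it takes every value in $(-1,1)$. The proof rests on a condition under which the dispersive order implies the expectile dispersive order. As a consequence, we obtain a sharp universal comparison of interexpectile and interquantile ranges.

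**Keywords:** Expectile, dispersive order, skewness, stop-loss transform, interexpectile range, travelling wave.

## 1 Introduction

Jones (1994) observed that the expectiles of a random variable $X\sim F$ are the quantiles of the distribution function
$$TF(t)=\frac{E(t-X)_+}{E|X-t|}.$$
Eberl and Klar (2023), who write $\breve F$ for $TF$, carry quantile-based notions of shape over to expectiles. Their expectile skewness, interexpectile range and expectile dispersive order are the quantile skewness, interquantile range and dispersive order applied to $TF$.

Since $TF$ has expectiles of its own, the substitution can be repeated. What remains of the shape of $F$ in $T^nF$ as $n\to\infty$? This question does not appear to have been considered.

To describe the answer, let $c=0.2784\ldots$ solve $ce^{1+c}=1$, and put
$$b=1/c,\qquad a=b+1=4.5911\ldots,\qquad \rho=e^{-c}=0.7569\ldots,\qquad \sigma_n=\rho^n n^{-3/(2a)}.$$
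Suppose that $F$ is non-degenerate and has a finite moment of some order greater than $a$, and let $X_n\sim T^nF$. We show that there are $m\in\mathbb R$, $\tau>0$ and $\beta\in(-1,1)$ with
$$\frac{X_n-m}{\tau\sigma_n}\ \xrightarrow{\ \mathcal D\ }\ G_\beta .$$
Here $G_\beta$ is the unique law whose expectiles are $\rho$ times its quantiles and whose right and left tails are asymptotic to $(1\pm\beta)t^{-a}\log t$. Thus even normal or bounded distributions have a limit with power tails. The initial shape is forgotten except for the single number $\beta$, and every value of $\beta$ occurs.

Within the theory of expectiles, the closest earlier results concern one application of $T$. Koenker (1993) found the fixed point of $T$, a $t_2$-distribution. Zou (2014) characterized laws whose expectiles and quantiles agree after a change of level. For a Pareto tail of index $r$, the ratio of extreme expectiles to quantiles tends to $(r-1)^{-1/r}$ (Bellini et al., 2014). The minimum of this expression is $\rho$, attained at $r=a$.

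For symmetric $F$, the iteration turns out to be a recursion of Fisher–KPP type in the variable $\log t$, and $n^{-3/(2a)}$ is the logarithmic delay of Bramson (1983). If $F$ has equal masses at $\pm1$, then $E|X_n-t|=1-y_n((1-t^2)/2)$ for $|t|\le1$, where $y_{n+1}'=1/(1-y_n)$. This is the recursion for the height of plane-oriented recursive trees, where the constant $c$ is due to Pittel (1994) and the travelling wave was studied by Drmota (2009). The symmetric case of our theorem should therefore be regarded as a variant of known results, in particular of the limit theorem of Aïdékon (2013) for branching random walks.

Without symmetry there are two fronts, coupled through the mean of $T^nF$. Neither satisfies a closed recursion, and the KPP bound by the linearized equation can fail. We follow the familiar scheme of a priori bounds, compactness and a Liouville theorem proved by sliding (Berestycki and Hamel, 2007; Hamel et al., 2013). The new ingredients are a comparison principle in the dispersive order and a convolution argument that eliminates the moving mean.

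Section 2 fixes notation, and Section 3 contains the comparison principle. The laws $G_\beta$ are constructed and characterized in Section 4. The limit theorem is proved in Section 5. Section 6 uses the Lomax distribution to show that skewness persists, and Section 7 treats interexpectile ranges.

## 2 Preliminaries

All distributions are non-degenerate and have finite mean, and "increasing" is meant in the weak sense. For $X\sim F$, let $\mu_F$ be the mean, $q_F$ the quantile function and $\bar F=1-F$, and put
$$\pi_F(t)=E(X-t)_+,\qquad L_F(t)=E(t-X)_+,\qquad U_F=\pi_F+L_F .$$
Then $L_F(t)-\pi_F(t)=t-\mu_F$ and $TF=L_F/U_F$. The expectile function $e_F$ is the quantile function of $TF$.

The function $TF$ is continuous, its median is $\mu_F$, and its support is the convex hull of the support of $F$. The map $T$ commutes with affine transformations and preserves the usual stochastic order (Bellini, 2012). It also preserves finiteness of the moment of any order $r>1$, because $\overline{TF}(t)\le\pi_F(t)/(t-\mu_F)$ for $t>\mu_F$, and similarly on the left.

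We call $F$ *regular* if $q_F$ has a continuous positive derivative on $(0,1)$. For regular laws, the dispersive order $F\le_{disp}G$ means $q_F'\le q_G'$. For $\alpha,p\in(0,1)$, define
$$A_F(p)=\int_p^1(q_F(u)-\mu_F)\,du,\qquad D_\alpha(p)=\alpha(1-p)+(1-\alpha)p,$$
$$p_F(\alpha)=F(e_F(\alpha)),\qquad R_F(\alpha)=U_F(e_F(\alpha)).$$
The next lemma restates the Kusuoka representation of expectiles (Bellini et al., 2014) and the derivative formula of Newey and Powell (1987).

**Lemma 1.** *We have $e_F(\alpha)-\mu_F=(2\alpha-1)R_F(\alpha)$, $\pi_F(e_F(\alpha))=(1-\alpha)R_F(\alpha)$, and*
$$R_F(\alpha)=\max_{0<p<1}\frac{A_F(p)}{D_\alpha(p)},\tag{1}$$
*with the maximum attained at $p_F(\alpha)$. If $F$ is continuous, then $e_F$ has the continuous positive derivative*
$$e_F'(\alpha)=\frac{R_F(\alpha)}{D_\alpha(p_F(\alpha))}.\tag{2}$$

*Proof.* The first two identities express $TF(e_F(\alpha))=\alpha$. For every $t$,
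$$A_F(p)=p\int_p^1(q_F-t)-(1-p)\int_0^p(q_F-t)\le p\,\pi_F(t)+(1-p)L_F(t),$$
with equality at $p=F(t)$. Taking $t=e_F(\alpha)$ gives (1). Formula (2) follows from $(TF)'=(F\pi_F+\bar FL_F)/U_F^2$. ∎

We use the Wasserstein distance $d_W(F,G)=\int_0^1|q_F-q_G|$. If $F_k\to F$ in $d_W$, then $L_{F_k}$ and $U_{F_k}$ converge uniformly. Hence $TF_k\to TF$ pointwise and $e_{F_k}\to e_F$ locally uniformly. If these laws are continuous, (2) shows that $e_{F_k}'\to e_F'$ locally uniformly as well.

## 3 Expectiles and the dispersive order

Eberl and Klar (2023, Section 4) ask whether $F\le_{disp}G$ implies the expectile dispersive order $e_F'\le e_G'$. We prove this under a condition on the larger distribution alone.

**Definition 2.** Let $\mathcal M$ be the class of regular laws $G$ with support $\mathbb R$ such that
$$\psi_G(t)=\frac{(t-\mu_G)\bar G(t)}{\pi_G(t)}$$
is increasing on $(\mu_G,\infty)$, and the same is true for the reflection of $G$.

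The class is invariant under affine transformations. For any $F$ and $\alpha\ge1/2$, Lemma 1 gives
$$D_\alpha(p_F(\alpha))=(1-\alpha)\bigl(1+\psi_F(e_F(\alpha))\bigr).\tag{3}$$

**Theorem 3.** *Let $F$ be regular and $G\in\mathcal M$. If $q_F'\le q_G'$, then $e_F'\le e_G'$. If in addition $q_F'<q_G'$ near $0$ and near $1$, then $e_F'<e_G'$ everywhere.*

*Proof.* By reflection, we may take $\alpha\ge1/2$. We have
$$A_F(p)=\int_0^1(\min\{u,p\}-up)\,q_F'(u)\,du,\qquad W_F(p):=\pi_F(q_F(p))=\int_p^1(1-u)\,q_F'(u)\,du .$$
Hence $W_F\le W_G$ and, by (1), $R_F\le R_G$. Both inequalities are strict under the additional assumption. If $p_F(\alpha)\le p_G(\alpha)$, the claim follows from (2), since $D_\alpha$ is decreasing.

Suppose that $p_F(\alpha)>p_G(\alpha)$. As $(1-\alpha)e_F'=W_F(p_F)/D_\alpha(p_F)$, it suffices to show that $\pi_G(t)/D_\alpha(G(t))$ decreases for $t\ge e_G(\alpha)$. Drop the index $G$. For such $t$ we have $(2\alpha-1)\pi(t)\le(1-\alpha)(t-\mu)$, and therefore
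$$\frac{d}{dt}\log\frac{\pi}{D_\alpha(G)}=-\frac{\bar G}{\pi}+\frac{(2\alpha-1)G'}{1-\alpha+(2\alpha-1)\bar G}\le-\frac{\bar G}{\pi}+\frac{(t-\mu)G'}{\pi+(t-\mu)\bar G}=-\frac{\psi'}{1+\psi}\le0 .\qquad∎$$

For $r>1$, let $H_r$ be the symmetric law with $\bar H_r(t)=\frac12(1+t)^{-r}$ for $t\ge0$. Its quantile function satisfies
$$q_{H_r}'(u)=r^{-1}2^{-1/r}\min\{u,1-u\}^{-1-1/r}.$$

**Corollary 4.**

a) *If $F$ is regular and $F\le_{disp}H_r$, then $T^nF\le_{disp}T^nH_r$ for all $n$.*

b) *If $F$ has a finite moment of order $r$, then $T^2F$ is regular, and a rescaled copy of it precedes $H_r$ in the dispersive order.*

*Proof.* a) Let $H$ be regular and symmetric about $0$, with support $\mathbb R$, and suppose that $\bar H(e^x)$ is log-concave in $x$. Then so is the tail integral $\pi_H(e^x)=\int_x^\infty e^y\bar H(e^y)\,dy$. This says that $H\in\mathcal M$. Moreover, $1/\overline{TH}(e^x)=2+e^x/\pi_H(e^x)$ is a sum of log-convex functions, so $\overline{TH}(e^x)$ is log-concave. By induction, $T^nH_r\in\mathcal M$ for all $n$, and Theorem 3 applies.

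b) The law $F_1=TF$ is continuous and has a finite moment of order $r$. Thus $\pi_{F_1}U_{F_1}^{r-1}$ is bounded to the right of the mean. Equivalently, $(1-\alpha)R_{F_1}(\alpha)^r$ is bounded for $\alpha\ge1/2$. By (2), $e_{F_1}'(\alpha)\le C(1-\alpha)^{-1-1/r}$. The case $\alpha\le1/2$ is symmetric. ∎

## 4 Distributions with proportional expectiles and quantiles

Let $SF$ be the law with quantile function $e_F/\rho$. We look for fixed points of $S$ that satisfy
$$\bar G(t)\sim\kappa_+t^{-a}\log t,\qquad G(-t)\sim\kappa_-t^{-a}\log t\qquad(t\to\infty).\tag{4}$$
We will use the relations $b\rho=e$ and $b/(a\rho)=e^c/(1+c)>1$.

### 4.1 Existence

**Proposition 5.** *For all $\kappa_+,\kappa_->0$, there is a law $G\in\mathcal M$ that satisfies $SG=G$ and (4).*

*Proof.* **Step 1: a delay equation.** For $\mu\in(-1,1)$, consider
$$U'(t)=\frac{\rho t-\mu}{U(\rho t)},\qquad U(0)=1.\tag{5}$$
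Picard iteration gives a unique local solution. Since $\rho<1$, it extends by successive integration as long as $U>0$. It is smooth and depends continuously on $\mu$. The functions $\pi=(U-t+\mu)/2$ and $L=(U+t-\mu)/2$ satisfy
$$\pi'(t)=-\frac{\pi(\rho t)}{U(\rho t)},\qquad L'(t)=\frac{L(\rho t)}{U(\rho t)}.\tag{6}$$

Let $[0,t_\mu)$ be the maximal interval on which $\pi>0$. On this interval, $L$ increases and $\pi$ decreases, so $U>|t-\mu|$, $|U'|<1$ and $|U-t|\le1$. If $t_\mu<\infty$, then $\pi'(t_\mu)<0$ and $\pi$ changes sign. Hence $\{\mu:t_\mu=\infty\}$ is closed in $(-1,1)$.

Put $\Theta(t)=-t\pi'(t)/\pi(t)$ and $\omega(t)=t/U(t)$. By (6),
$$\Theta(t)=b\,\omega(\rho t)\,e^{z-1},\qquad z=\int_{\rho t}^t\Theta(s)\,\frac{ds}{s}.\tag{7}$$
Suppose that $\Theta$ increases on $[0,t]$. Then $\Theta(\rho t)\le bz\le be^{z-1}$. Since $be^{z-1}\ge1$, this gives $\Theta(t)-\Theta(\rho t)\ge(\omega(\rho t)-1)_+$. Differentiating (7), we obtain
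$$\frac{t\Theta'(t)}{\Theta(t)}=1-\omega(\rho t)U'(\rho t)+\Theta(t)-\Theta(\rho t)>(1-\omega(\rho t))_+ .\tag{8}$$
As $\Theta'(0)=1$, the derivative $\Theta'$ can have no first zero. So (8) holds throughout $(0,t_\mu)$.

If $\mu\le0$, then $\omega<1$, and (7) shows that $\Theta$ never reaches $b$. In this case $t_\mu=\infty$.

**Step 2: the tail.** For $x<\log t_\mu$, put $v(x)=e^{bx}\pi(e^x)$ and $g(x)=(1-\omega(e^x))v(x)$. Equation (6) becomes the renewal equation
$$v'(x)=b\int_{x-c}^xv'(y)\,dy+b\,g(x-c).$$
Since $v'(x)\to0$ as $x\to-\infty$, iteration gives
$$v'(x)=b\,g(x-c)+b\int_0^\infty u(y)\,g(x-c-y)\,dy,\tag{9}$$
where $u$ is the renewal density of the uniform law on $(0,c)$. This density is bounded and tends to $2b$ (Feller, 1971, Section XI.3).

We have $|g(x)|\le e^{bx}+e^{ax}$, and $|g(x)|\le2e^{-x}v(x)$ for $x\ge1$. Let $\Lambda$ be the supremum of $|v'|$ over $(-\infty,x_1]$, where $x_1<\log t_\mu$. Then $v(x)\le1+\Lambda x$ on $[0,x_1]$. Using the first bound on $g$ below a point $x_0\ge1$ and the second above it, we get $\Lambda\le C(x_0)+Cx_0e^{-x_0}\Lambda$ from (9). For large $x_0$, this bounds $\Lambda$ by an absolute constant.

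Consequently $|g(x)|\le Ce^{-|x|/2}$, and (9) yields
$$\Bigl|v'(x)-2b^2\int_{-\infty}^{x_0}g\Bigr|\le\varepsilon(x_0)\qquad(x_0\le x<\log t_\mu),\tag{10}$$
where $\varepsilon(x_0)\to0$ as $x_0\to\infty$, independently of $\mu$.

On $\{\mu:t_\mu=\infty\}$, the limit $k(\mu)=v'(\infty)=2b^2\int g$ therefore exists, is nonnegative, and is continuous in $\mu$. If $k(\mu)>0$, choose $x_0$ with $2b^2\int_{-\infty}^{x_0}g>2\varepsilon(x_0)$. This inequality and $\log t_\mu>x_0$ persist for nearby parameters. By (10), these parameters also have $t_\mu=\infty$ and $k>0$.

The set where $t_\mu=\infty$ and $k(\mu)>0$ is thus open. It contains $(-1,0]$, where $g>0$. Let $(-1,\mu_*)$ be its component containing $0$.

For $0<\mu<\mu_*$, the function $\Theta(e^x)=b-v'(x)/v(x)$ increases to $b$. By (7), $\omega\le e$, so $\mu\le eU(\mu)=2eL(\mu)$. On $[0,\mu]$, (6) gives $L'\le L/((1-\rho)\mu)$, whence $2L(\mu)\le(1-\mu)e^{1/(1-\rho)}$. It follows that $\mu_*<1$. By closedness $t_{\mu_*}=\infty$, and so $k(\mu_*)=0$. The ratio $k(\mu)/k(-\mu)$ therefore takes every positive value for $|\mu|<\mu_*$.

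**Step 3: the distribution.** Fix $|\mu|<\mu_*$. The function $U(-t)$ solves (5) with parameter $-\mu$. Hence $\pi$ and $L$ are positive on $\mathbb R$, and $\pi(\infty)=L(-\infty)=0$. By (6), $G=L'$ is a distribution function with a continuous positive density. It has mean $\mu$ and satisfies $\pi_G=\pi$, $L_G=L$ and $SG=G$.

Since $\bar G=\Theta\pi/t$, (4) holds with $\kappa_\pm=b\,k(\pm\mu)$. The choice of $\mu$ and a change of scale produce any pair $\kappa_\pm$.

**Step 4: membership of $\mathcal M$.** By reflection, it suffices to treat $\psi=\psi_G$. For $t>\max\{\mu,0\}$,
$$\frac{t\psi'}{\psi}=\frac{t\Theta'}{\Theta}+\frac{\mu}{t-\mu}.$$
By (8), this is positive if $\mu\ge0$. It is also positive if $\mu<0$, because then $1-\omega(\rho t)\ge|\mu|/(\rho t+|\mu|)\ge|\mu|/(t-\mu)$.

It remains to consider $\mu<t<0$, where $\rho t>t$. On this range, $\eta=\bar G/\pi$ satisfies $\eta(t)\le1/U(\rho t)\le1/(t-\mu)$ by (6). Thus $\eta'\le\eta^2\le(t-\mu)^{-2}$. Using $\bar G(t)=\pi(\rho t)/U(\rho t)$, we get
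$$\frac{\psi'(t)}{\psi(t)}=\frac1{t-\mu}+\eta(t)-\rho\eta(\rho t)-\rho\frac{U'(\rho t)}{U(\rho t)}\ge\frac1{t-\mu}-\frac1{\rho t-\mu}-\int_t^{\rho t}\eta'\ge0 .\qquad∎$$

### 4.2 Uniqueness

The tails determine the fixed point. The limit theorem requires the following stronger statement.

**Theorem 6.** *Let $\kappa_\pm>0$, and let $G$ be as in Proposition 5. Let $\Omega$ be a nonempty $d_W$-compact set of distributions with $S\Omega=\Omega$, whose members satisfy (4) uniformly. Then $\Omega=\{G\}$.*

*Proof.* **Step 1: every $F\in\Omega$ is less dispersed than $G$.** Since $\Omega=S^2\Omega$, all members are regular. Uniformly in $F\in\Omega$, (4) gives $\psi_F(t)\to b$ as $t\to\infty$ and $q_F(u)\sim q_G(u)$ as $u\to1$. By (2) and (3), $(1-\alpha)e_F'(\alpha)\sim e_F(\alpha)/a$. Since $S\Omega=\Omega$, we obtain
$$(1-u)\,q_F'(u)\sim q_G(u)/a\qquad(u\to1)\tag{11}$$
uniformly on $\Omega$, and also for $F=G$. The same argument applies as $u\to0$.

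Thus $q_{SF}'(u)/q_G'(u)$ is continuous on $\Omega\times(0,1)$ and tends uniformly to $1$ at both ends. Suppose that its supremum $\lambda$ exceeds $1$. Then the supremum is attained. But every $F\in\Omega=S\Omega$ satisfies $q_F'\le\lambda q_G'$, strictly near $0$ and $1$. Theorem 3 gives $q_{SF}'<\lambda q_G'$ everywhere, a contradiction. Hence $q_F'\le q_G'$ for all $F\in\Omega$.

**Step 2: a linear inequality.** Any member of $\Omega$ lies on an orbit $(F_n)_{n\in\mathbb Z}$ in $\Omega$, with $F_{n+1}=SF_n$. Put
$$y_n(u)=(q_G-q_{F_n})(u)-(q_G-q_{F_n})(1/2),\qquad d_n=\int_0^1y_n .$$
The functions $y_n$ are increasing and vanish at $1/2$, and the sequence $(d_n)$ is bounded. For $\alpha\in[1/2,1)$ and $p=p_G(\alpha)$, define
$$Ky(\alpha)=\frac{2\alpha-1}{\rho D_\alpha(p)}\int_{\max\{p,1/2\}}^1y(u)\,du,\qquad \theta(\alpha)=\frac{(2\alpha-1)(1-p)}{\rho D_\alpha(p)}.$$
In (1), this $p$ is optimal for $G$ and gives a lower bound for $F_n$. Hence, on $[1/2,1)$,
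$$y_{n+1}(\alpha)\le\frac{2\alpha-1}{\rho D_\alpha(p)}\int_p^1(y_n-d_n)\le Ky_n(\alpha)-d_n\theta(\alpha).\tag{12}$$
By (3), $\rho\theta=\psi_G/(1+\psi_G)$, evaluated at $e_G(\alpha)$. So $\theta$ is bounded and tends to $b/(a\rho)>1$ as $\alpha\to1$. Also, $K1=\theta$ near $1$.

**Step 3: summability.** The function $\phi(u)=(1-u)q_G'(u)$ is integrable and bounded away from zero on $[1/2,1)$. Since $\int_p^1\phi=(1-\alpha)R_G(\alpha)$, formula (2) gives $K\phi\le(2\alpha-1)\phi$. In particular, $K$ is a positive linear operator on the functions that are $O(\phi)$.

For large $\Lambda$, the function $f=\Lambda\phi-1$ is nonnegative, and
$$f-Kf\ge2\Lambda(1-\alpha)\phi+K1-1\ge\varepsilon$$
for some $\varepsilon>0$. Indeed, $K1-1$ is bounded below by a positive constant near $1$, and the first term is large elsewhere. It follows that $\sum_{j\ge0}K^j1\le f/\varepsilon$. The nonnegative numbers
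$$\nu_i^+=\int_{1/2}^1K^{i-1}\theta\qquad(i\ge1)$$
are therefore summable, and $\nu_1^+>0$.

By (11) and the uniform relation $q_F\sim q_G$, for each $\delta>0$ there is $C_\delta$ with $0\le y_n\le\delta\phi+C_\delta$ on $[1/2,1)$ for all $n$. Thus $\int_{1/2}^1K^jy_{n-j}\to0$ as $j\to\infty$. Iterating (12) and integrating, we obtain
$$I_n^+:=\int_{1/2}^1|y_n|\le-\sum_{i\ge1}\nu_i^+d_{n-i}.$$
Reflection changes the sign of $d_n$. It gives summable weights $\nu_i^-\ge0$, with $\nu_1^->0$, such that
$$I_n^-:=\int_0^{1/2}|y_n|\le\sum_{i\ge1}\nu_i^-d_{n-i}.$$

**Step 4: elimination of the mean.** Convolve the first inequality with $\nu^-$ and the second with $\nu^+$, and add. The double series converge absolutely, and the right-hand sides cancel:
$$\sum_{j\ge1}\bigl(\nu_j^-I_{n-j}^++\nu_j^+I_{n-j}^-\bigr)\le0\qquad(n\in\mathbb Z).$$
Hence all $y_n$ vanish, and $F_n$ is the translate of $G$ by some number $z_n$. Since $z_{n+1}=z_n/\rho$, compactness forces $z_n=0$. ∎

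Applying the theorem to one-point sets gives the following characterization.

**Corollary 7.** *For each $\beta\in(-1,1)$, there is exactly one law $G_\beta$ that satisfies $e_{G_\beta}=\rho\,q_{G_\beta}$ and (4) with $\kappa_\pm=1\pm\beta$. It is symmetric if and only if $\beta=0$.*

## 5 The iterated expectile transform and its limit

Let $\zeta$ be such that $\zeta+c$ is exponential with mean $c$, and define
$$Jw(x)=Ew(x+\zeta)=\int_{x-c}^\infty be^{-b(y-x+c)}w(y)\,dy .$$
The operator $J$ preserves $\int w(x)\,dx$ and $\int xw(x)\,dx$. For $F_n=T^nF$ and a centre $m$, put
$$w_n(x)=e^{ax}\,\bar F_n(m+\rho^ne^x).$$
With $t=\rho^ne^x$, a change of variables and $b\rho=e$ give
$$Jw_{n-1}(x)=e^{ax}\,\frac{\pi_{F_{n-1}}(m+t)}{t}=w_n(x)\,\frac{U_{F_{n-1}}(m+t)}{t}.\tag{13}$$
We write $\ell_n=-\frac3{2a}\log n$, so that $\sigma_n=\rho^ne^{\ell_n}$.

### 5.1 A bound in the symmetric case

The next proof adapts the barrier method for branching random walks (see Aïdékon, 2013). We track the dependence on $r$ for use in Section 6.

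**Lemma 8.** *There is an absolute constant $C_0\ge1$ with the following property. For $r>a$, put*
$$N=1+(r-a)^{-2},\quad n_0=(C_0N)^{3/4},\quad \lambda_n=-\tfrac3{2a}\log\max\{1,n/n_0\},\quad s_n=\rho^ne^{\lambda_n}.$$
*Then $\overline{T^nH_r}(t)\le(t/s_n)^{1/2-a}$ for all $t>0$ and $n\ge0$.*

*Proof.* Take $F=H_r$ and $m=0$. By symmetry $U_{F_n}(t)\ge t$, so (13) gives $w_n\le Jw_{n-1}$. Moreover $w_0\le\min\{e^{ax},e^{-(r-a)x}\}$. Hence $w_n\le\min\{1,e^{ax}\}$ and $\int(1+|x|)w_0\le CN$.

A centred random walk with finite positive variance stays above $-x$ for $j$ steps with probability at most $C(1+x)j^{-1/2}$, for all $x\ge0$ and $j\ge1$ (Kozlov, 1976). Let
$$J_Bw=1_{[B,\infty)}\,J\bigl(1_{[B,\infty)}w\bigr),$$
and let $k_j(x,y)$ be the kernel of $J_B^j$. The cited bound, applied to steps $\zeta$ and $-\zeta$, gives for $x,y\ge B$
$$\int k_j(x,y)\,dy\le\frac{C(1+x-B)}{\sqrt j},\qquad \int k_j(x,y)\,dx\le\frac{C(1+y-B)}{\sqrt j}.$$
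Also $k_j\le Cj^{-1/2}$, since the unrestricted walk has a shifted gamma density. Splitting the $j$ steps into three nearly equal blocks, we get
$$k_j(x,y)\le C(1+x-B)(1+y-B)\,j^{-3/2}.\tag{14}$$

Each $w_k$ has mass at most $e^{aB}$ below $B$. Hence $\int w_n\le\int J_B^nw_0+(n+1)e^{aB}$. With $B=B_n=-\log(n+1)$, this yields
$$\int w_n\le CN(n+1)^{-1/3}.$$
Direct integration shows that
$$\int_B^\infty(x-B+c)\,Jw(x)\,dx=\int(y-B+c)_+\,w(y)\,dy .$$
The numbers $Z_n=\int(x-B_n+c)_+w_n(x)\,dx$ therefore satisfy
$$Z_{n+1}\le Z_n+\frac1{n+1}\int w_n+(n+2)^{-a}.$$
Thus $Z_n\le CN$ for all $n$.

Now fix $n\ge1$, and take $B=\ell_n$ and $k=\lfloor n/2\rfloor$. Then $B\ge B_k$. The functions $(w_j-e^{aB})_+$ vanish below $B$, and $(w_{j+1}-e^{aB})_+\le J_B(w_j-e^{aB})_+$. By (14), for $x\ge\ell_n$,
$$w_n(x)\le n^{-3/2}+Cn^{-3/2}(1+x-\ell_n)Z_k .$$
Together with $w_n\le e^{ax}$, this gives $w_n(x)\le C_0Ne^{x/2+(a-1/2)\ell_n}$ for all $x$.

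The assertion is equivalent to $w_n(x)\le e^{x/2+(a-1/2)\lambda_n}$. For $n\le n_0$, it follows from $w_n\le\min\{1,e^{ax}\}$. For $n>n_0$, it follows from the preceding bound, since $a>9/2$ implies $\frac34\cdot\frac3{2a}(a-\frac12)\ge1$. ∎

### 5.2 The tails of the iterates

**Proposition 9.** *Let $r>a$, let $F$ be regular with $F\le_{disp}H_r$, and let $X_n\sim T^nF$.*

a) *The medians $m_n$ of $X_n$ converge to a point $m$. With an absolute constant $C$,*
$$|m_n-m|\le Cs_n,\qquad P(|X_n-m|>t)\le C(t/s_n)^{1/2-a}.\tag{15}$$
*Define $w_n$ with this centre, and put $g_0=w_0$ and $g_n=w_n-Jw_{n-1}$. Then*
$$|g_n(x)|\le Ce^{a\lambda_n-|x-\lambda_n|/2}\qquad(n\ge1).\tag{16}$$

b) *The number $M_+=\sum_{n\ge0}\int xg_n(x)\,dx$ is finite and positive.*

c) *With $\gamma=\sqrt{2/\pi}\,b^3$, as $t\to\infty$,*
$$\limsup_{n\to\infty}\bigl|t^aP(X_n-m>\sigma_nt)-\gamma M_+\log t\bigr|=O(\log\log t).$$

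*The corresponding statements hold for the left tail, with a constant $M_->0$.*

*Proof.* a) Corollary 4 gives $|q_{F_n}-m_n|\le|q_{T^nH_r}|$. Since $m_{n+1}=EX_n$, Lemma 8 yields $|m_{n+1}-m_n|\le Cs_n$. As $s_{n+1}\le\rho s_n$, (15) follows. In particular,
$$w_n(x)\le\min\bigl\{e^{ax},\,Ce^{x/2+(a-1/2)\lambda_n}\bigr\}.\tag{17}$$
For $t>0$ we have $|U_{F_{n-1}}(m+t)-t|\le E|X_{n-1}-m|\le Cs_n$. By (13),
$$|g_n(x)|\le Ce^{\lambda_n-x}w_n(x).\tag{18}$$
Combining (17) and (18) proves (16).

b) From here on, constants may depend on $r$. The function $g_0$ decays exponentially in both directions, and $e^{a\lambda_n}=O(n^{-3/2})$. So the series converges absolutely, and
$$\int xw_n=\sum_{k\le n}\int xg_k\to M_+ .$$
Together with (17), this shows that $\int|x|w_n$ is bounded, that $\int w_n\to0$, and that $\int x_+w_n\to M_+$. Hence
$$\int w_n=-\sum_{k>n}\int g_k=O(n^{-1/2}).\tag{19}$$

Let $V$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has $V''(x)=e^{-x/2}$ for $x>0$. Put $V^*(x)=EV(x-\zeta)$. Then $V\le2x_+$ and $V^*\le2x_++2c$. Since $E\zeta=0$, Taylor's formula gives $V^*(x)-V(x)\ge\delta e^{-x/2}$ for $x\ge0$, with some $\delta>0$. Therefore $V^*\ge(1+Ce^{\lambda_n-x})V$ on $\mathbb R$ for all large $n$. By (18),
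$$\int V^*w_n\ge\int V\,Jw_{n-1}=\int V^*w_{n-1}.$$
The sequence $\int V^*w_n$ is thus eventually increasing, and its limit is at most $2M_+$.

It remains to see that its terms are positive for large $n$. This holds if $m$ lies below the common right endpoint $x_F$ of the supports of the $F_n$. If $x_F<\infty$, then $F$ is stochastically smaller than the law with equal masses at $m_0$ and $x_F$. All iterates of that law are symmetric about $(m_0+x_F)/2$. Hence $m\le(m_0+x_F)/2<x_F$.

c) Let $f_j$ be the density of a sum of $j$ independent copies of $\zeta$. For $\xi>0$, put $\Delta_j(z)=f_j(z-\xi)-f_j(z+\xi)$. With $\chi(s)=cs-\arctan(cs)$, Fourier inversion gives, for $j\ge2$,
$$\Delta_j(z)=\frac2\pi\int_0^\infty(1+c^2s^2)^{-j/2}\sin\bigl(sz+j\chi(s)\bigr)\sin(s\xi)\,ds .$$
We have $0\le\chi(s)\le c^3s^3/3$ and $\chi(s)=c^3s^3/3+O(s^5)$. Moreover,
$$\int_0^\infty s^i(1+c^2s^2)^{-j/2}\,ds\le C_i\,j^{-(i+1)/2}\qquad(j\ge i+2).$$
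Bounding the sines gives, for $j\ge12$,
$$|\Delta_j(z)|\le C(1+|z|)\min\{j^{-1},\xi j^{-3/2}\}.\tag{20}$$
Next, replace the two sines by $sz+jc^3s^3/3$ and $s\xi$. Also replace the first factor by $e^{-jc^2s^2/2}$, which has relative error $O(js^4)$. The same integral bounds then give
$$\bigl|j^{3/2}\Delta_j(z)-\gamma\xi(z+c)\bigr|\le C_\xi(1+|z|)^3/j\qquad(j\ge12).\tag{21}$$

Insert $w_n=\sum_{k\le n}J^{n-k}g_k$ into
$$n^{3/2}\bigl(w_n(\ell_n+\xi)-w_n(\ell_n-\xi)\bigr).$$
For $k<n$, the $k$th term is $n^{3/2}\int\Delta_{n-k}(y-\ell_n)g_k(y)\,dy$. We fix $\xi$, let $n\to\infty$, and use (16) in four ranges.

- For $k\le\sqrt n$, (21) shows that the sum is $\gamma\xi\int(y-\ell_n+c)\,w_{\lfloor\sqrt n\rfloor}(y)\,dy+O(n^{-1/2}\log^3n)$. By (19), it tends to $\gamma\xi M_+$.
- For $\sqrt n<k\le n/2$, (20) bounds the absolute value of the sum by $C\xi\log n\sum_{k>\sqrt n}k^{-3/2}$, which tends to $0$.
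- For $n/2<k\le n-12$, the difference $\lambda_k-\ell_n$ is bounded. So (20) gives the bound $C\sum_j\min\{j^{-1},\xi j^{-3/2}\}\le C\log(2+\xi)$.
- The last twelve terms are bounded uniformly in $\xi$, since $\sup|g_k|\le Cn^{-3/2}$ for them.

Finally, $0\le n^{3/2}w_n(\ell_n-\xi)\le1$, and $n^{3/2}w_n(\ell_n+\xi)=t^aP(X_n-m>\sigma_nt)$ for $t=e^\xi$. This proves c). The left tail follows by reflection. ∎

### 5.3 The limit theorem

We can now prove the main result.

**Theorem 10.** *Let $F$ be any non-degenerate distribution with a finite moment of some order $r>a$, and let $X_n\sim T^nF$. There are $m\in\mathbb R$, $\tau>0$ and $\beta=\beta(F)\in(-1,1)$ such that the law of*
$$\frac{X_n-m}{\tau\,\rho^n\,n^{-3/(2a)}}$$
*converges to $G_\beta$ in $d_W$.*

*Proof.* Since $\sigma_{n+1}/\sigma_n\to\rho$, we may replace $F$ by a rescaled copy of $T^2F$. By Corollary 4, Proposition 9 then applies.

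Let $\Phi_n$ be the law of $(X_n-m)/\sigma_n$. The ratio $s_n/\sigma_n$ is eventually constant, so (15) shows that $(\Phi_n)$ is relatively compact in $d_W$. Let $\Omega$ be its compact set of limit points. By Proposition 9 c), the members of $\Omega$ satisfy (4) uniformly, with $\kappa_\pm=\gamma M_\pm>0$. In particular, they are non-degenerate.

The law $\Phi_{n+1}$ is $S\Phi_n$ rescaled by the factor $\rho\sigma_n/\sigma_{n+1}$, which tends to $1$. Thus $\Phi_{n_k}\to\Phi$ implies $\Phi_{n_k+1}\to S\Phi$, and $S$ maps any limit point of $(\Phi_{n_k-1})$ to $\Phi$. Hence $S\Omega=\Omega$.

By Theorem 6, $\Omega$ consists of a single law. This law is $G_\beta$ rescaled by $\tau$, where
$$\beta=\frac{M_+-M_-}{M_++M_-},\qquad \tau^a=\frac{\gamma(M_++M_-)}2.\qquad∎$$

**Remark 11.**

a) The threshold $a$ cannot be lowered. The law $G_\beta$ has all moments of order less than $a$, and its iterates contract exactly like $\rho^n$. The theorem makes no assertion under a moment of order exactly $a$.

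b) The functional $\beta(F)$ is invariant under increasing affine maps and changes sign under reflection. These are the axioms S1 and S2 for skewness measures in Eberl and Klar (2023). In addition, $\beta(TF)=\beta(F)$. Every symmetric law covered by the theorem has the limit $G_0$.

## 6 Limiting skewness for the Lomax distribution

Theorem 10 leaves open the possibility that $\beta(F)$ always vanishes. The Lomax distribution shows that it does not.

**Theorem 12.** *For the Lomax distribution with shape parameter $r$, we have $\beta\to1$ as $r\downarrow a$. Every number in $(-1,1)$ equals $\beta(F)$ for some $F$ covered by Theorem 10.*

*Proof.* Let $a<r<a+1$, and choose the scale so that $\bar F(t)=(1+2t)^{-r}$ for $t\ge0$. Then $q_F'(u)=(2r)^{-1}(1-u)^{-1-1/r}$, so $F\le_{disp}H_r$. The constants below do not depend on $r$.

By (15), $|m|\le C$. For either tail, (16) gives
$$\sum_{n\ge1}\int|xg_n(x)|\,dx\le C\sum_{n\ge1}(1+|\lambda_n|)e^{a\lambda_n}\le Cn_0\le C(r-a)^{-3/2}.$$
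For the right tail, $w_0(x)\ge C^{-1}e^{-(r-a)x}$ when $x\ge0$. For the left tail, $w_0$ vanishes when $e^x>|m|$. In both cases $w_0\le e^{ax}$. Therefore
$$M_+\ge C^{-1}(r-a)^{-2}-C(r-a)^{-3/2},\qquad 0<M_-\le C(r-a)^{-3/2},$$
and $\beta\to1$.

Now fix $r$. For $s\in[0,1]$, let $F^s$ have quantile function $(1-s)q_{H_r}+sq_F$. These laws are regular and precede $H_r$ in the dispersive order, so (15) and (16) hold uniformly in $s$. By induction, $T^nF^s$ is weakly continuous in $s$, and by (15) also $d_W$-continuous.

The centre $m$ is a uniform limit of the medians, hence continuous in $s$. By (13), so is each $g_n(x)$. The bound (16) and the uniform exponential decay of $g_0$ allow dominated convergence, which shows that $M_\pm$ are continuous in $s$. Thus $\beta(F^s)$ takes all values between $\beta(H_r)=0$ and $\beta(F)$. Letting $r\downarrow a$ and reflecting completes the proof. ∎

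## 7 Interexpectile and interquantile ranges

For $\alpha\in(0,1/2)$, write
$$\mathcal E_\alpha(F)=e_F(1-\alpha)-e_F(\alpha),\qquad \mathcal Q_\alpha(F)=q_F(1-\alpha)-q_F(\alpha).$$
Drawing on Arab et al. (2022), Eberl and Klar (2023, Section 6) note that $\mathcal E_\alpha<\mathcal Q_\alpha$ at every level for symmetric log-concave laws. The limit theorem determines the smallest factor by which such an inequality can hold at all levels simultaneously, over all distributions. A ratio with denominator zero is read as $+\infty$.

**Theorem 13.** *Every non-degenerate distribution $F$ with finite mean satisfies*
$$\sup_{0<\alpha<1/2}\frac{\mathcal E_\alpha(F)}{\mathcal Q_\alpha(F)}\ge\rho=0.7569\ldots,$$
*with equality for each $G_\beta$. Under the assumption of Theorem 10, $\mathcal E_\alpha(T^nF)/\mathcal Q_\alpha(T^nF)\to\rho$ for every $\alpha$.*

*Proof.* Equality for $G_\beta$ follows from its definition. The last assertion follows from Theorem 10, since $\mathcal E_\alpha(T^nF)=\mathcal Q_\alpha(T^{n+1}F)$.

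For the inequality, we use the identities
$$A_F(p)+A_F(1-p)=\int_0^{\min\{p,1-p\}}\mathcal Q_u(F)\,du,\qquad \mathcal E_\alpha(F)=(1-2\alpha)\bigl(R_F(\alpha)+R_F(1-\alpha)\bigr).$$
Let $H$ be symmetric with $\mathcal Q_u(H)\le\delta\,\mathcal Q_u(F)$ for almost all $u$. Take $p=p_H(\alpha)$ in (1). Since $D_\alpha(p)=D_{1-\alpha}(1-p)$,
$$2R_H(\alpha)\le\delta\,\frac{A_F(p)+A_F(1-p)}{D_\alpha(p)}\le\delta\bigl(R_F(\alpha)+R_F(1-\alpha)\bigr).$$
Thus $\mathcal E_\alpha(H)\le\delta\,\mathcal E_\alpha(F)$ for all $\alpha$.

Let $\rho'$ be the supremum in the theorem, which we may assume finite. Choose $H$ symmetric with $\mathcal Q_u(H)=\min\{1,\mathcal Q_u(F)\}$ almost everywhere. This law is bounded and non-degenerate. By induction,
$$\mathcal Q_\alpha(T^nH)\le(\rho')^n\,\mathcal Q_\alpha(F)\qquad(n\ge1).$$
By Theorem 10, the left-hand side is asymptotic to a positive multiple of $\rho^nn^{-3/(2a)}$. Hence $\rho'\ge\rho$. ∎

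## References

Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41, 1362–1426.

Arab, I., Lando, T. and Oliveira, P. E. (2022). Comparison of $L_p$-quantiles and related skewness measures. *Statist. Probab. Lett.* 183, 109339.

Bellini, F. (2012). Isotonicity properties of generalized quantiles. *Statist. Probab. Lett.* 82, 2017–2024.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance Math. Econom.* 54, 41–48.

Berestycki, H. and Hamel, F. (2007). Generalized travelling waves for reaction-diffusion equations. *Contemp. Math.* 446, 101–123.

Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. *Mem. Amer. Math. Soc.* 44, no. 285.

Drmota, M. (2009). The height of increasing trees. *Ann. Comb.* 12, 373–402.

Eberl, A. and Klar, B. (2023). Stochastic orders and measures of skewness and dispersion based on expectiles. *Statist. Papers* 64, 509–527. arXiv:2108.06138.

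Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hamel, F., Nolen, J., Roquejoffre, J.-M. and Ryzhik, L. (2013). A short proof of the logarithmic Bramson correction in Fisher–KPP equations. *Netw. Heterog. Media* 8, 275–289.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* 20, 149–153.

Koenker, R. (1993). When are expectiles percentiles? *Econometric Theory* 9, 526–527.

Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21, 791–804.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Pittel, B. (1994). Note on the heights of random recursive trees and random $m$-ary search trees. *Random Structures Algorithms* 5, 337–347.

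Zou, H. (2014). Generalizing Koenker's distribution. *J. Statist. Plann. Inference* 148, 123–127.
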